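# Tight Iteration Bounds for the Double-Loop Secrecy Capacity Algorithm in MIMO Wiretap Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The double-loop algorithm of Nguyen, Vu, Juntti and Tran maximizes the secrecy rate of a Gaussian MIMO wiretap channel by solving an equivalent minimax problem. We determine how its number of outer iterations depends on the eavesdropper's peak signal-to-noise ratio $\rho$ when the inner problems are solved exactly. Fix a bound $n\ge3$ on the number of transmit antennas and a sufficiently small accuracy $\epsilon$. In the worst case, the reported objective is accurate after $\Theta(1)$ iterations, the secrecy rate of the best iterate after $\Theta(\rho)$ iterations, and the secrecy rate of all subsequent iterates only after $\Theta(\rho^2)$ iterations. For arbitrary numbers of antennas, large $\rho$ and small $\epsilon$, the last count is of order $\rho^2/\epsilon$ up to a factor logarithmic in the dimension. The lower bounds use explicit three-antenna channels on which the iterates have negative secrecy rate although the objective is nearly optimal. Applying a known projection to the output removes the dependence on $\rho$.**

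## I. Introduction

The secrecy capacity of a Gaussian multiple-input multiple-output (MIMO) wiretap channel is the maximum of a difference of two log-determinants. This function is not concave in general, but its maximum equals the value of a convex-concave minimax problem [1], [2]. Loyka and Charalambous solved that problem by a barrier method [3]. Nguyen, Vu, Juntti and Tran [4] gave a double-loop algorithm with closed-form updates, which reduces the cost of an iteration from $\mathcal O(n_{\rm T}^6)$ to $\mathcal O(n_{\rm T}^3)$ for $n_{\rm T}$ transmit antennas. Other inexpensive methods appear in [5]–[7]. To our knowledge, the convergence guarantees for the methods of [4]–[7] are asymptotic.

A minimax method produces both a value and a transmit covariance, and these need not be equally good. It was observed in [3] that the value requires fewer Newton steps. Under additional interference or per-antenna constraints, even an exact saddle point can have a suboptimal covariance [6], [8]. In those examples the total power constraint is inactive. When it is active, the saddle-point covariance is optimal [6].

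We show that this equivalence gives little protection at finite times, even with a total power constraint alone and a unique optimum that uses all the power. For the algorithm of [4] with exact inner solutions, the value, the best iterate and the last iterate have three different worst-case complexities, and we find the order of each in the signal-to-noise ratio (SNR). The lower bound for the best iterate holds whatever noise covariances the inner loop selects after the first outer iteration. We also give a channel at 40 dB on which the outer stopping rule of [4], again with exact inner solutions, returns a covariance with negative secrecy rate.

The cause is that leakage to the eavesdropper can be created quickly but removed only slowly. Early iterations turn on a beam that the optimum does not use. Later iterations turn off the part of that beam which consumes power and leave behind the part which does not.

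These results are consistent with the asymptotic convergence shown in [4]. The lower bounds concern that algorithm on ill-conditioned channels. We make no corresponding claim for typical fading channels or for the other methods above.

*Notation:* Capital letters denote matrices, and $X_{ij}$ is an entry of $X$. We write $|X|$, $\|X\|$, $\|X\|_F$ and $\|X\|_1$ for the determinant and the spectral, Frobenius and trace norms. Scalar functions act on Hermitian matrices through their eigenvalues. The vectors $e_i$ form the standard basis, $[x]_+=\max\{0,x\}$, and logarithms are natural.

## II. Background

### A. Wiretap MIMO Channel Model

The receiver and the eavesdropper have $n_{\rm R}$ and $n_{\rm E}$ antennas and observe

$$y_{\rm R}=Hx+z_{\rm R},\qquad y_{\rm E}=Gx+z_{\rm E},\tag{1}$$

where the noises are standard complex Gaussian vectors. For a power budget $P$, put

$$\rho=\max\{1,P\|G\|^2\},\qquad m=\min\{n_{\rm T},n_{\rm E},\rho\}.$$

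By rescaling $H$ and $G$ we take $P=1$. Let $A=H^HH$, $B=G^HG$ and $\mathcal S=\{S\succeq0:\operatorname{Tr}S\le1\}$. The secrecy capacity is [1], [2]

$$C_{\rm s}=\max_{S\in\mathcal S}C(S),\qquad C(S)=\log|I+AS|-\log|I+BS|.\tag{2}$$

We write $S^\star$ for a maximizer. A negative value of $C(S)$ corresponds to zero achieved rate.

### B. Minimax Reformulation

For $X\succeq B$, the function $C_X(S)=\log|I+XS|-\log|I+BS|$ is concave on $S\succeq0$ [2]. It is also nondecreasing, because the identity

$$v^H(I+XS)^{-1}Xv=\min_y\big\{\|y\|^2+(v-S^{1/2}y)^HX(v-S^{1/2}y)\big\}\tag{3}$$

shows that the gradient $(I+XS)^{-1}X$ is nondecreasing in $X\succeq0$.

Let $\bar H=[H^T,G^T]^T$. Let $\Omega\succ0$ range over the joint noise covariances whose diagonal blocks are $I_{n_{\rm R}}$ and $I_{n_{\rm E}}$. By Schur complements, $A_\Omega=\bar H^H\Omega^{-1}\bar H$ dominates both $A$ and $B$. The minimax problem maximizes

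$$F(S)=\inf_\Omega f(\Omega,S),\qquad f(\Omega,S)=C_{A_\Omega}(S).\tag{4}$$

The next lemma is essentially the known solution of the wiretap problem under a matrix power constraint [9], [10].

**Lemma 1.** *For $S\succeq0$, let $\lambda_i$ be the generalized eigenvalues of the pair $(I+S^{1/2}AS^{1/2},\,I+S^{1/2}BS^{1/2})$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors with $\lambda_i>1$, and put $\hat S=S^{1/2}\Pi S^{1/2}$. Then $A-B$ is nonnegative on the range of $\hat S$, and*

$$F(S)=\sum_i[\log\lambda_i]_+=C(\hat S)=\max_{0\preceq X\preceq S}C(X).\tag{5}$$

A proof is included in Appendix A. It follows that $F$ is continuous, concave and nondecreasing, that its maximum on $\mathcal S$ is $C_{\rm s}$, and that

$$C(S)\le F(S)\le C_X(S)\quad\text{whenever }X\succeq A\text{ and }X\succeq B.\tag{6}$$

### C. The Double-Loop Algorithm

Algorithm 2 of [4] starts at $S_0=0$ and linearizes the eavesdropper's term at each outer iteration. With $Z_t=I+GS_tG^H$ and $Q_t=G^HZ_t^{-1}G$, its outer step is

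$$S_{t+1}\in\arg\max_{S\in\mathcal S}\big\{\Phi_t(S)+\log|I+BS|-\operatorname{Tr}(Q_tS)\big\}.\tag{7}$$

If the inner loop reaches its saddle point, as assumed in [4, Lemma 4], then $\Phi_t=F$ and the reported objective is $F(S_{t+1})$. We call this an *exact step*. If the inner loop is stopped earlier, then $\Phi_t=f(\Omega,\cdot)$ for its last noise covariance. We call a step of this form, with any choice of $\Omega$, an *inexact step*.

For an accuracy $\epsilon>0$, we consider three iteration counts:

- $T_{\rm obj}$ is the first $t$ with $F(S_t)\ge C_{\rm s}-\epsilon$.
- $T_{\rm best}$ is the first $t$ with $C(S_t)\ge C_{\rm s}-\epsilon$.
- $T_{\rm last}$ is the first $T$ such that $[C(S_t)]_+\ge C_{\rm s}-\epsilon$ for all $t\ge T$.

Since the algorithm outputs its last iterate, $T_{\rm last}$ is the time after which it can safely be stopped.

## III. Iteration Bounds

### A. Properties of the Outer Step

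Put $\delta_t=C_{\rm s}-F(S_t)$. For $Z=I+GSG^H$ and $Z'=I+GS'G^H$, define the divergence

$$D(S,S')=\operatorname{Tr}(Z'^{-1}Z-I)-\log|Z'^{-1}Z|\ge0.$$

**Lemma 2.** *For an exact or inexact step, there is $\mu_t\in[0,n_{\rm T}]$ with $\mu_t(1-\operatorname{Tr}S_{t+1})=0$ such that $\Gamma_t=\mu_tI+Q_t-Q_{t+1}$ is positive semidefinite and*

$$\Phi_t(S)-\Phi_t(S_{t+1})\le\operatorname{Tr}\big(\Gamma_t(S-S_{t+1})\big)\quad\text{for all }S\succeq0.\tag{8}$$

*If all steps are exact, then $\delta_t$ is nonincreasing and*

$$(t-s)\,\delta_t\le D(S^\star,S_s)\quad\text{for }t>s\ge0.\tag{9}$$

Inequality (9) is the standard Bregman proximal estimate [11]; see [12] for this view of linearization methods. The condition $\Gamma_t\succeq0$ drives our lower bounds. Removing leakage increases $Q_t$, and one step can increase it by at most $\mu_tI$.

The early iterates can be found explicitly. If $B\succ0$, write $B=W^HW$ and $A=W^H\operatorname{diag}(\lambda_i)W$ with $W$ invertible, and put

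$$\tilde A=W^H\operatorname{diag}(\max\{\lambda_i,1\})W,\qquad U=B^{-1}-\tilde A^{-1}\succeq0.\tag{10}$$

Then $\tilde A$ dominates $A$ and $B$, and $\tilde AU=AU$.

**Lemma 3.** *If $B\succ0$, the first $t$ steps are exact and $t\operatorname{Tr}U\le1$, then $S_t=tU$.*

Both lemmas are proved in Appendix A.

### B. A Family of Three-Antenna Channels

For $\rho\ge1$, $0<a,b\le\rho$, $0<\alpha<1$ and $0<\beta<1/2$, let $u=(e_2+e_3)/\sqrt2$ and

$$G=\operatorname{diag}(\sqrt a,\sqrt b,\sqrt\rho),\qquad H=\begin{bmatrix}e_1^T/\sqrt{1-\alpha}\\ u^T/\sqrt{1-\beta}\end{bmatrix}G.\tag{11}$$

Here $(n_{\rm T},n_{\rm R},n_{\rm E})=(3,2,3)$, and (10) gives

$$GUG^T=\alpha e_1e_1^T+\beta uu^T,\qquad \operatorname{Tr}U=\frac\alpha a+\frac\beta{2b}+\frac\beta{2\rho}.$$

Antenna 1 will carry the optimal signal. Antennas 2 and 3 together form a beam that slightly favors the receiver, so the algorithm turns it on. Antenna 3 alone favors the eavesdropper, and for large $\rho$ it uses almost no power.

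Define

$$\alpha'=\frac\alpha{1-\alpha},\qquad \beta'=\frac{2\beta}{1-2\beta},\qquad \sigma=\beta'b,\qquad c=\frac{1-2\beta}{2(1-\beta)}.$$

The secrecy rate of antenna 1 at power $p$, and its derivative, are

$$\ell(p)=\log\Big(1+\frac{\alpha'ap}{1+ap}\Big),\qquad \ell'(p)=\frac{a\alpha}{(1+ap)(1-\alpha+ap)}.$$

We measure leakage by the diagonal entries $v_1,v_2,v_3$ of $V=I-(I+GSG^T)^{-1}$. They satisfy $v_1\le aS_{11}/(1+aS_{11})$ and $v_2\le bS_{22}$. At $S=S_t$ we write $V_t$, $v_i(t)$ and $p_t=(S_t)_{11}$.

**Lemma 4.** *For the channel (11) and every $S\in\mathcal S$,*

$$F(S)\le\ell(S_{11})+\sigma S_{22},\tag{12}$$

$$C(S)\le\alpha'v_1+\beta'v_2-c\Big[\sqrt{v_3}-\frac{\sqrt{v_2}}{1-2\beta}\Big]_+^2.\tag{13}$$

*If $\sigma<\ell'(1)$, then $S^\star=e_1e_1^T$ is the unique maximizer of both $C$ and $F$, $C_{\rm s}=\ell(1)$, and*

$$C_{\rm s}-F(S)\ge(\ell'(1)-\sigma)(1-S_{11}).\tag{14}$$

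*Every exact or inexact step satisfies*

$$v_3(t+1)\ge v_3(t)-\mu_t/\rho.\tag{15}$$

*If all steps are exact, the iterates are block diagonal with blocks $\{1\}$ and $\{2,3\}$, and whenever $p_{t+1}>0$,*

$$\mu_t=\ell'(p_{t+1})-a\big(v_1(t+1)-v_1(t)\big).\tag{16}$$

The proof is given in Appendix B.

### C. Lower Bounds

In the first construction, the algorithm comes close to the capacity and then loses all secrecy for a long time.

**Theorem 1.** *Let $\rho\ge10^4$ and $0<\epsilon\le1/400$. In (11) take $a=\rho$, $b=1/2$, $\alpha=2\epsilon$ and $\beta=\epsilon/\rho$. Then $C_{\rm s}>\epsilon$, and with exact steps*

$$C(S_t)<-0.003\qquad\text{for all }t\text{ with}\quad\frac{13\rho}\epsilon\le t\le\frac{\rho^2}{400\,\epsilon}.$$

*In particular, $T_{\rm last}>\rho^2/(400\epsilon)$.*

One could try to keep the best iterate, or to change the inner loop. The second construction limits both remedies.

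**Theorem 2.** *Let $\rho\ge1$ and $0<\gamma\le1/20$. In (11) take $a=1$, $\alpha=\gamma^3$, $\beta=\gamma^2$ and $b=\beta/(2-2\beta)$. Then $C_{\rm s}\ge\gamma^3/2$, and $C_{\rm s}$ does not depend on $\rho$. Suppose that the first step is exact and that each later step is exact or inexact. Then*

$$C(S_t)\le12\gamma\,C_{\rm s}\qquad\text{for all }t\le\gamma^4\rho/6.$$

*If $\gamma\le1/200$, each of these iterates with $F(S_t)\ge C_{\rm s}/2$ has $C(S_t)<0$.*

Taking $\gamma=1/20$ gives $T_{\rm best}>10^{-6}\rho$ for every $\epsilon\le10^{-5}$. The constants have not been optimized. Both theorems are proved in Appendix C.

### D. Matching Upper Bounds

We return to arbitrary channels and assume exact steps. Let

$$\psi(x)=\frac{2(x-1)}{x+1},\qquad \chi(x)=(x-1)\psi(x),\qquad R_t=Z_{t+1}^{1/2}Z_t^{-1}Z_{t+1}^{1/2}.$$

The following variant of (8) is useful because $\psi$ is bounded.

**Lemma 5.** *For $S\in\mathcal S$ and $N=Z_{t+1}^{-1/2}(I+GSG^H)Z_{t+1}^{-1/2}$, an exact step satisfies*

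$$F(S)-F(S_{t+1})\le\operatorname{Tr}\big((R_t-I)\psi(N)\big)-\frac{\mu_t}{2\rho}\operatorname{Tr}\chi(N).\tag{17}$$

**Theorem 3.** *With exact steps, $\delta_t\le6m/t$ for every channel and every $t\ge1$. For all integers $k,t\ge1$, there is a channel with $m=k$ and $\delta_t\ge k/(12t)$.*

**Theorem 4.** *With exact steps and $0<\epsilon\le1$, every channel satisfies*

(a) $T_{\rm last}\le\lceil(68+20\log m)\,\rho^2/\epsilon\rceil$;

(b) $T_{\rm best}\le K\rho$, *where $K$ depends only on $n_{\rm T}$ and $\epsilon$.*

Lemma 5 and Theorem 3 are proved in Appendix D, and Theorem 4 in Appendix E. We do not compute $K$.

The proof of Lemma 5 uses a determinant form of the doubling argument of Geng and Nair [13]. A second, non-Euclidean convexity was used to obtain rates for linearization methods by Weber and Sra [14]. Our use of monotone step lengths has a Euclidean counterpart in [15].

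### E. Complexity and a Repair

Theorems 1–4 give the following result.

**Corollary 1.** *Fix $n\ge3$ and $0<\epsilon\le10^{-5}$, and use exact steps. Over channels with at most $n$ transmit antennas and a given $\rho$, the worst-case counts as $\rho\to\infty$ are*

$$T_{\rm obj}=\Theta(1),\qquad T_{\rm best}=\Theta(\rho),\qquad T_{\rm last}=\Theta(\rho^2).$$

The dependence on $\rho$ therefore cannot be improved by a better analysis. It can be removed by returning the projection $\hat S_t$ of Lemma 1, due to [10], in place of $S_t$. This matrix is feasible, and Theorem 3 gives

$$C(\hat S_t)=F(S_t)\ge C_{\rm s}-6m/t.$$

The extra work is $\mathcal O(n_{\rm T}^3)$ flops, spent once.

## IV. Numerical Example

The experiments in [4] stop the outer loop when the objective changes by less than $10^{-6}$. The failure described above can occur under this rule. The figures below are proved bounds, not simulation results.

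**Proposition 1.** *In (11) take $a=1$, $b=0.2$, $\alpha=0.03$, $\beta=0.01$ and $\rho=10^4$. Use exact steps, and let $T$ be the first index with $F(S_T)-F(S_{T-1})<10^{-6}$. Then $19\le T\le1200$, and the following hold.*

| Quantity | Value (nats) |
|---|---|
| Secrecy capacity $C_{\rm s}$ | $0.01534\ldots$ |
| Reported objective $F(S_T)$ | above $0.0136$ |
| Secrecy rate $C(S_T)$ of the output | below $-0.003$ |
| Secrecy rate $C(\hat S_T)$ after the repair | above $0.0136$ |

The proof is given in Appendix F.

## V. Conclusion

With exact inner solutions, bounded dimension and a fixed small accuracy, the worst-case iteration count of the double-loop algorithm is constant in the SNR for its objective, linear for its best iterate and quadratic for its last iterate. A nearly optimal objective does not certify that the output is secure, even when the optimum is unique and uses all the power. Projecting the output as in Lemma 1 makes its secrecy rate equal to the reported objective.

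## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* Put $A_1=S^{1/2}AS^{1/2}$ and $B_1=S^{1/2}BS^{1/2}$. Write $I+B_1=W^HW$ and $I+A_1=W^H\operatorname{diag}(\lambda_i)W$. Let $Y$ consist of the columns of $W^{-1}$ with $\lambda_i>1$. Then $Y^H(A_1-B_1)Y\succeq0$, which is the first claim. Since $Y$ is a basis of the range of $\Pi$,

$$C(\hat S)=\log\frac{|Y^H(I+A_1)Y|}{|Y^H(I+B_1)Y|}=\sum_i[\log\lambda_i]_+.$$

For $0\preceq X\preceq S$ we have $C(X)\le f(\Omega,X)\le f(\Omega,S)$. It remains to show $F(S)\le\sum_i[\log\lambda_i]_+$.

For $\eta>0$ let $M=W^H\operatorname{diag}(\max\{\lambda_i,1\})W-I+\eta I$, so that $M\succ A_1$ and $M\succ B_1$. Both diagonal blocks of $J=\bar HS^{1/2}M^{-1}S^{1/2}\bar H^H$ are then strictly below the identity. Replacing them by identities gives an admissible $\Omega\succ J$. By Schur complements, $S^{1/2}A_\Omega S^{1/2}\prec M$. Hence $F(S)\le\log|I+M|-\log|I+B_1|$, and we let $\eta\to0$. ■

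*Proof of Lemma 2:* Put $\phi(S)=\Phi_t(S)+\log|I+BS|$. Slater's condition gives a complementary multiplier $\mu_t\ge0$ such that $S_{t+1}$ maximizes $\phi(S)-\operatorname{Tr}((Q_t+\mu_tI)S)$ over $S\succeq0$. Compare $S_{t+1}$ with $S_{t+1}+\theta(S-S_{t+1})$, use the concavity of $\Phi_t$, and let $\theta\downarrow0$. This gives (8). Since $\Phi_t$ is nondecreasing, taking $S=S_{t+1}+vv^H$ gives $\Gamma_t\succeq0$.

The function $\phi$ is $\log|I+A_\Omega S|$ or an infimum of such functions. Hence $\phi(\theta S)\ge\phi(S)+n_{\rm T}\log\theta$ for $0<\theta\le1$. Comparing $S_{t+1}$ with $\theta S_{t+1}$ and letting $\theta\uparrow1$ gives $\mu_t=\mu_t\operatorname{Tr}S_{t+1}\le n_{\rm T}$.

For an exact step and $S\in\mathcal S$, (8) implies

$$\begin{aligned}F(S)-F(S_{t+1})&\le\operatorname{Tr}\big((Q_t-Q_{t+1})(S-S_{t+1})\big)\\&=D(S,S_t)-D(S,S_{t+1})-D(S_{t+1},S_t).\end{aligned}\tag{18}$$

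Taking $S=S_t$ proves monotonicity. Taking $S=S^\star$ and summing proves (9). ■

*Proof of Lemma 3:* Suppose $S_j=jU$ with $j<t$. By (6), the objective in (7) is at most $\log|I+\tilde AS|-\operatorname{Tr}(Q_jS)$. Equality holds at nonnegative multiples of $U$, because $\tilde AU=AU$. The bound is strictly concave. Since $Q_j^{-1}=B^{-1}+jU=\tilde A^{-1}+(j+1)U$, its gradient vanishes at the feasible point $(j+1)U$. Hence $S_{j+1}=(j+1)U$. ■

## Appendix B: Proof of Lemma 4

Direct multiplication gives $A=G^T(I+\Delta)G$, where

$$\Delta=\operatorname{diag}(\alpha',\beta',0)-c\,zz^T,\qquad z=e_3-\frac{e_2}{1-2\beta}.$$

Thus $C(S)=\log|I+\Delta V|\le\operatorname{Tr}(\Delta V)$. The triangle inequality for $\|V^{1/2}z\|$ now gives (13).

Apply (6) with $X=A+c\,G^Tzz^TG$, followed by Hadamard's inequality:

$$F(S)\le\log|I+\operatorname{diag}(\alpha',\beta',0)V|\le\log(1+\alpha'v_1)+\beta'v_2.$$

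This proves (12). Since $\ell$ is concave, $S_{22}\le1-S_{11}$ and $C(e_1e_1^T)=\ell(1)$, we obtain (14) and the statements about $S^\star$.

Next, $\Gamma_t=\mu_tI+G^T(V_{t+1}-V_t)G$. Its third diagonal entry is nonnegative, which is (15).

Since $G$ is invertible, the objective of an exact step is strictly concave. If $S_t$ is block diagonal, that objective is invariant under conjugation by $\operatorname{diag}(-1,1,1)$, so its maximizer is block diagonal too. For such matrices, (5) gives

$$F(S)=\ell(S_{11})+F(S-S_{11}e_1e_1^T).$$

Varying only $S_{11}$ in (8) yields $(\Gamma_t)_{11}=\ell'(p_{t+1})$ when $p_{t+1}>0$. This is (16). ■

## Appendix C: Proofs of Theorems 1 and 2

*Proof of Theorem 1:* Put $\kappa=\alpha/\rho=2\beta\le5\cdot10^{-7}$. Then

$$\sigma\le0.501\kappa,\qquad \frac{\kappa}{(p+10^{-4})^2}\le\ell'(p)\le\frac\kappa{p^2}.$$

Hence $\ell'(1)-\sigma\ge0.498\kappa$, and $C_{\rm s}=\ell(1)\ge\log(1+1.99\epsilon)>\epsilon$.

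*1) The beam is turned on.* Let $s=\lceil1/(2\kappa)\rceil$. Since $\operatorname{Tr}U\le1.51\kappa$, Lemma 3 gives $S_s=sU$. Therefore

$$p_s=s\kappa\ge\frac12,\qquad \frac14\le s\beta\le0.251,\qquad v_3(s)=\frac{s\beta}{2(1+s\beta)}\ge\frac1{10}.$$

*2) Antenna 3 stays on.* For $t\ge s$ we have $F(S_t)\ge F(S_s)\ge\ell(1/2)$. The function $\ell(p)+\sigma(1-p)$ increases on $[0,1]$, and at $p=0.4$ it is at most $\ell(1/2)-0.399\kappa+0.301\kappa$. By (12), $p_t>0.4$ for all $t\ge s$. Consequently $\ell'(p_t)\le6.25\kappa$ and $1-v_1(t)=1/(1+\rho p_t)\le2.5/\rho$. Summing (16) gives

$$\frac1\rho\sum_{j=s}^{t-1}\mu_j\le\frac{6.25\kappa t+2.5}\rho\le0.0315\qquad\text{for }s\le t\le\frac\rho{200\kappa}.$$

By (15), $v_3(t)>1/16$ in this range.

*3) Antenna 2 is turned off.* The eigenvalues of $Z_s^{-1}(I+GS^\star G^T)$ are $(1+\rho)/(1+\rho p_s)\in[1,2]$, $1/(1+s\beta)\in[0.799,0.8]$ and $1$. Thus $D(S^\star,S_s)<0.307+0.024<1/3$. For $t\ge25/\kappa$, (9) gives $\delta_t\le\kappa/72$. Then (14) gives $1-p_t<0.028$, so $v_2(t)<0.014$ and $\sqrt{v_2(t)}/(1-2\beta)<0.12$.

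For $25/\kappa\le t\le\rho/(200\kappa)$, inequality (13) now yields

$$C(S_t)\le\alpha'+\beta'-0.49\,(0.25-0.12)^2<0.0051-0.0082<-0.003.$$

Since $\kappa=2\epsilon/\rho$, this range contains the one in the theorem, which contains an integer because $\rho\ge10^4$. ■

*Proof of Theorem 2:* Here $\alpha'\le1.001\gamma^3$, $c\ge0.49$ and $\sigma\le1.01\gamma^4<\gamma^3/4\le\ell'(1)$. Thus $C_{\rm s}=\log\frac{2-\alpha}{2-2\alpha}\ge\gamma^3/2$. The case $t=0$ is trivial.

We have $\operatorname{Tr}U=\alpha+1-\beta+\beta/(2\rho)\le1$, so $S_1=U$ and

$$v_3(1)=\frac\beta{2(1+\beta)}\ge\frac\beta2(1-\beta).$$

This is the only use of exactness. By (15) and $\mu_t\le3$, we get $v_3(t)\ge\beta(1-2\beta)/2$ for $1\le t\le\beta^2\rho/6$.

Write $p=p_t$. Then $v_1\le p$ and $v_2\le b(1-p)$. Using $\sqrt{1-p}\le1-p/2$ and $(1-2\beta)^{-1}(1-\beta)^{-1/2}\le1+3\beta$, we find

$$\sqrt{v_3}-\frac{\sqrt{v_2}}{1-2\beta}\ge\sqrt{\frac\beta2}\Big(1-2\beta-\big(1-\tfrac p2\big)(1+3\beta)\Big)\ge\sqrt{\frac\beta8}\,(p-10\beta).$$

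Hence (13) gives

$$C(S_t)\le\alpha'p+\sigma-0.06\,\beta\,[p-10\beta]_+^2.\tag{19}$$

The maximum over $p$ is at most $10\alpha'\beta+\sigma+\alpha'^2/(0.24\beta)\le6\gamma^4\le12\gamma C_{\rm s}$.

Finally, let $\gamma\le1/200$ and $F(S_t)\ge C_{\rm s}/2$. Then (12) gives $\alpha'p+\sigma\ge\gamma^3/4$, so $p\ge0.24$. Consequently $p-10\beta\ge0.99p$ and $\sigma\le0.022\gamma^3p$. By (19), $C(S_t)\le\gamma^2p\,(1.03\gamma-0.058p)<0$. ■

## Appendix D: Proofs of Lemma 5 and Theorem 3

*Proof of Lemma 5:* Put $\bar S=(S+S_{t+1})/2$ and $E=(S-S_{t+1})/2$. For $X\succeq0$ let

$$J=\begin{bmatrix}\bar S&E\\E&\bar S\end{bmatrix},\qquad M_X=\bar S-E(I+X\bar S)^{-1}XE.$$

The sum-and-difference rotation takes $J$ to $\operatorname{diag}(S,S_{t+1})$, so $J\succeq0$. If $(x_1,x_2)$ is Gaussian with covariance $J$, then $M_X$ is the covariance of $x_1$ given $X^{1/2}x_2$ plus standard noise. Thus $M_X\succeq0$. By (3), $M_X$ is nonincreasing in $X$.

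A Schur complement gives

$$d(X,Y):=\log|I+\operatorname{diag}(X,Y)J|=\log|I+Y\bar S|+\log|I+XM_Y|.$$

The function $d$ is symmetric, and the rotation shows that $d(X,X)=\log|I+XS|+\log|I+XS_{t+1}|$. For $X=A_\Omega\succeq B$ we obtain

$$\begin{aligned}f(\Omega,S)+f(\Omega,S_{t+1})&=[d(X,X)-d(B,X)]+[d(X,B)-d(B,B)]\\&=f(\Omega,M_X)+f(\Omega,M_B)\le2f(\Omega,M_B).\end{aligned}$$

Taking infima over $\Omega$ and applying (8),

$$F(S)-F(S_{t+1})\le2\big(F(M_B)-F(S_{t+1})\big)\le2\operatorname{Tr}\big(\Gamma_t(M_B-S_{t+1})\big).$$

Let $\tilde G=Z_{t+1}^{-1/2}G$. Using $(I+B\bar S)^{-1}B=G^H(I+G\bar SG^H)^{-1}G$, we compute

$$\tilde G(\bar S-M_B)\tilde G^H=\tfrac14\chi(N),\qquad \tilde G(M_B-S_{t+1})\tilde G^H=\tfrac12\psi(N).$$

Since $\|\tilde G\|^2\le\rho$, the first identity gives $\operatorname{Tr}M_B\le1-\operatorname{Tr}\chi(N)/(4\rho)$. Substituting $\Gamma_t=\mu_tI+\tilde G^H(R_t-I)\tilde G$ and $\mu_t\operatorname{Tr}S_{t+1}=\mu_t$ proves (17). ■

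*Proof of Theorem 3:* Take $S=S_t$ in (17). Then $N=R_t^{-1}$, and $\psi(1/x)=-\psi(x)$ gives

$$\delta_t-\delta_{t+1}\ge\operatorname{Tr}\chi(R_t).\tag{20}$$

Taking $S=S^\star$ and using $|\psi|\le2$ gives $\delta_{t+1}\le2\|R_t-I\|_1$.

Let $r=\min\{n_{\rm T},n_{\rm E}\}$ and $x_t=\delta_t/(2r)$. The matrix $R_t-I$ has rank at most $r$. Also $\chi(1+y)\ge2y^2/(2+|y|)$, which is convex and increasing in $|y|$. Jensen's inequality and (20) therefore give

$$x_t-x_{t+1}\ge\frac{x_{t+1}^2}{2+x_{t+1}},\quad\text{so}\quad\frac1{x_{t+1}}-\frac1{x_t}\ge\frac1{2(1+x_{t+1})}\quad\text{if }x_{t+1}>0.$$

To bound $x_1$, let $A_1$ and $B_1$ be as in Appendix A for $S=S^\star$. The matrix $X=(S^\star)^{1/2}(I+B_1)^{-1}(S^\star)^{1/2}$ is feasible, and $\operatorname{Tr}(BX)\le r$. Comparing $S_1$ with $X$ in (7), and using $\log|I+BS_1|\le\operatorname{Tr}(BS_1)$, gives

$$F(S_1)\ge\log|I+AX|-\operatorname{Tr}(BX)\ge\log\frac{|I+A_1+B_1|}{|I+B_1|}-r\ge C_{\rm s}-r.$$

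Hence $x_1\le1/2$, and the recursion gives $x_t\le3/t$, that is, $\delta_t\le6r/t$. Moreover, (9) gives $\delta_t\le D(S^\star,0)/t\le\rho/t$. This proves the upper bound.

For the lower bound, take $G=\sqrt k\,I_k$, $H=G/\sqrt{1-\alpha}$ and $\alpha=1/(2t)$. Lemma 3 gives $S_t=I/(2k)$. Comparison with $I/k$ yields

$$\delta_t\ge k\log\frac{1-\alpha/2}{1-2\alpha/3}\ge\frac{k\alpha}6=\frac k{12t}.\qquad■$$

## Appendix E: Proof of Theorem 4

*1) Step lengths.* Let $\Psi(x)=\int_1^x\psi$. Then $\Psi''(x)=4/(1+x)^2$ and $0\le\Psi\le\chi$. Put $h_t=\operatorname{Tr}\Psi(R_t)$ and $\omega_t=\|R_t-I\|_F$.

Take $S=S_{t+2}$ in (17), so that $N$ has the same spectrum as $R_{t+1}$. By (20), the left side of (17) is at least $\operatorname{Tr}\chi(N)$. Therefore

$$\operatorname{Tr}\big((R_t-N)\psi(N)\big)\ge\frac{\mu_t}{2\rho}\operatorname{Tr}\chi(N).$$

By convexity of $X\mapsto\operatorname{Tr}\Psi(X)$, the left side here is at most $h_t-h_{t+1}$. Thus

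$$h_t\ge\Big(1+\frac{\mu_t}{2\rho}\Big)h_{t+1}.\tag{21}$$

In particular, $h_t$ is nonincreasing. Summing (20) from $\lceil t/2\rceil$ to $t$ and using Theorem 3 gives $h_t\le24m/t^2$. For $t\ge32\sqrt m$ this is less than $\Psi(5/4)$, so the spectrum of $R_t$ lies in $(0,5/4)$, where $\Psi''\ge3/4$. Hence

$$\omega_t^2\le\tfrac83h_t\le64m/t^2\qquad\text{for }t\ge32\sqrt m.\tag{22}$$

*2) A criterion for $C(S_t)=F(S_t)$.* We prove the following claim.

*Let $0<\nu\le1/2$, and suppose that $\operatorname{Tr}(\Gamma_tS_{t+1})\ge\nu$ for all $t\ge16\rho/\nu$. Then $C(S_t)=F(S_t)\ge C_{\rm s}-\nu$ for all $t\ge(17+5\log m)\rho/\nu$.*

Put $t_0=\lceil16\rho/\nu\rceil\ge32\sqrt m$. Theorem 3 gives $\delta_t\le\nu$ for $t\ge t_0$, with or without the hypothesis of the claim. Since $\|I-Z_{t+1}^{-1}\|_F^2\le\operatorname{Tr}(I-Z_{t+1}^{-1})\le m$, for $t\ge t_0$ we have

$$\nu\le\operatorname{Tr}(\Gamma_tS_{t+1})=\mu_t+\operatorname{Tr}\big((R_t-I)(I-Z_{t+1}^{-1})\big)\le\mu_t+\frac{8m}t\le\mu_t+\frac\nu2.$$

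So $\mu_t\ge\nu/2$, and (21) and (22) give

$$\omega_{t_0+j}^2\le m\Big(\frac\nu{2\rho}\Big)^2\Big(1+\frac\nu{4\rho}\Big)^{-j}.$$

If $t=t_0+j$ with $j>5\rho\log m/\nu$, then $\rho\omega_t<\nu/2$. Hence $\Gamma_t\succeq(\mu_t-\rho\omega_t)I\succ0$.

By (5), $F(\hat S_{t+1})=F(S_{t+1})$, so (8) gives $\operatorname{Tr}(\Gamma_t(S_{t+1}-\hat S_{t+1}))\le0$. Since $\hat S_{t+1}\preceq S_{t+1}$, the two matrices are equal, and $C(S_{t+1})=F(S_{t+1})$. The claim follows because $t_0+1<17\rho/\nu$.

*3) The quantity $\operatorname{Tr}(\Gamma_tS_{t+1})$.* Let $X=\hat S_{t+1}$ and $g(\theta)=C(\theta X)$. By (5) and (8), $g(1)=F(S_{t+1})$ and

$$g(\theta)\le F(\theta S_{t+1})\le g(1)+(\theta-1)\operatorname{Tr}(\Gamma_tS_{t+1})\quad\text{for }\theta>0.$$

Hence $g'(1)=\operatorname{Tr}(\Gamma_tS_{t+1})$.

Let $\xi_i$ and $\zeta_i$ be the ordered eigenvalues of $X^{1/2}AX^{1/2}$ and $X^{1/2}BX^{1/2}$. Then $\xi_i\ge\zeta_i$ by Lemma 1, $\zeta_i\le\rho$, and $g(\theta)=\sum_i\log\frac{1+\theta\xi_i}{1+\theta\zeta_i}$. Using $\sum_i(1-y_i)\ge1-\prod_iy_i$ for $y_i\in[0,1]$,

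$$g'(1)=\sum_i\frac1{1+\zeta_i}\Big(1-\frac{1+\zeta_i}{1+\xi_i}\Big)\ge\frac{1-e^{-g(1)}}{1+\rho}.\tag{23}$$

Each summand of $g$ is convex in $1/\theta$, so also

$$g(\theta)\ge g(1)-g'(1)(1/\theta-1).\tag{24}$$

*4) Proof of (a).* If $C_{\rm s}\le\epsilon$, then $T_{\rm last}=0$. Otherwise take $\nu=\epsilon/(4\rho)$. For $t\ge16\rho/\nu$ we have $g(1)\ge C_{\rm s}-\nu\ge3\epsilon/4$. Since $1-e^{-3\epsilon/4}\ge\epsilon/2$, (23) gives $g'(1)\ge\nu$. The claim of Step 2 proves (a).

*5) Reduction of (b).* Put $n=n_{\rm T}$ and $T=\lceil2n/\epsilon\rceil$. Let $\nu=\eta^5\le\min\{\epsilon,1/2\}$, where $\eta>0$ will depend only on $n$ and $\epsilon$. If the hypothesis of the claim holds, then $T_{\rm best}\le\lceil(17+5\log n)\rho/\nu\rceil$, as required.

Otherwise some $t\ge16\rho/\nu$ has $g'(1)<\nu$ and $g(1)\ge C_{\rm s}-\nu$. Write $C_{\rm s}(\theta)$ for the capacity at power $\theta$. It is concave in $\theta$ because $F$ is concave. We obtain

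$$C_{\rm s}(\theta)\ge C_{\rm s}-\nu/\theta\quad(0<\theta\le1),\qquad C_{\rm s}(\theta)\le C_{\rm s}+4\nu\theta\quad(\theta>0).\tag{25}$$

The first bound follows from (24). The second follows from the first at $\theta=1/2$, together with concavity and monotonicity. It suffices to show that (25) implies $C(S_T)\ge C_{\rm s}-\epsilon$ when $\eta$ is small.

*6) A reference trajectory.* Let $B'=B+\eta I$. Define $\lambda_i$, $\tilde A$ and $U$ as in (10) for the pair $(A,B')$, and let $C'$ be the secrecy rate of that pair. Put $\Lambda=\log|\tilde A|-\log|B'|$.

For every $S\succeq0$ we have $C(S)-\eta\operatorname{Tr}S\le C'(S)\le\Lambda$. The second inequality uses $A\preceq\tilde A$ and $\tilde A^{-1}\preceq B'^{-1}$. Taking $\theta=\eta$ in (25) gives $\Lambda\ge C_{\rm s}-2\eta^2$. Hence, for real $j\ge1$,

$$C'(jU)=\sum_{\lambda_i>1}\log\frac{1+j(\lambda_i-1)}{1+j(1-1/\lambda_i)}\ge\Lambda-\frac nj\ge C_{\rm s}-2\eta^2-\frac nj.\tag{26}$$

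Concavity of the log-determinant and $U^{1/2}B'U^{1/2}\preceq I$ give

$$C(jU)-C'(jU)\ge j\eta\operatorname{Tr}\big((I+jU^{1/2}B'U^{1/2})^{-1}U\big)\ge\frac\eta2\operatorname{Tr}U.$$

Take $j=\eta^{-2}$. Since $U\preceq I/\eta$, (25) gives $C(jU)\le C_{\rm s}+4n\eta^2$. Combining the last three bounds yields $\operatorname{Tr}U\le14n\eta$. Thus $U,2U,\ldots,TU$ are feasible for small $\eta$.

*7) The iterates follow the reference.* Below, $o(1)$ tends to zero with $\eta$, uniformly over channels satisfying (25) and over $t\le T$. Write $X\approx Y$ if $(1-o(1))Y\preceq X\preceq(1+o(1))Y$. We show by induction that

$$\tilde A^{-1}+S_t\approx\tilde A^{-1}+tU\qquad(0\le t\le T).\tag{27}$$

This is clear for $t=0$. Assume it for some $t<T$, and put $Y=\tilde A^{-1}+(t+1)U$. Adding $U$ to both sides and inverting gives $Q':=(B'^{-1}+S_t)^{-1}\approx Y^{-1}$.

By (3), $Q_t\preceq Q'$. Now insert the minimizer of (3) for $B$ into (3) for $B'$, and use $\|v-S_t^{1/2}y\|^2\le2\|v\|^2+2\|y\|^2$. This gives $Q'\preceq(1+2\eta)Q_t+2\eta I$. Therefore

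$$(1-o(1))Y^{-1}-2\eta I\preceq Q_t\preceq(1+o(1))Y^{-1}.$$

As in Lemma 3, $F(S)+\log|I+BS|\le\log|I+\tilde AS|$, with equality at $(t+1)U$. Put $L=Y^{-1/2}(\tilde A^{-1}+S_{t+1})Y^{-1/2}$. Comparing $S_{t+1}$ with $(t+1)U$ in (7) gives

$$\log|L|\ge\operatorname{Tr}\big(Q_t(S_{t+1}-(t+1)U)\big)\ge\operatorname{Tr}(L-I)-o(1)(1+\operatorname{Tr}L).$$

Since $x-1-\log x\ge x/2-\log2$, the trace of $L$ is bounded. It follows that $\operatorname{Tr}(L-I)-\log|L|=o(1)$, so $L\approx I$. This proves (27).

Finally, multiply (27) at $t=T$ by $H$ and $H^H$, and add $I-H\tilde A^{-1}H^H\succeq0$. We get $I+HS_TH^H\approx I+T\,HUH^H$, and likewise for $G$. In each case the two sides differ by a matrix of rank at most $n$, so their log-determinants differ by $o(1)$. By (26) and $C\ge C'$,

$$C(S_T)\ge C(TU)-o(1)\ge C_{\rm s}-\epsilon/2-o(1).$$

A sufficiently small $\eta$ completes the proof. ■

## Appendix F: Proof of Proposition 1

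Here $\alpha'<0.03093$, $\sigma<0.004082$ and $\ell'(1)>0.0076$. Thus $C_{\rm s}=\ell(1)=\log(197/194)$.

Since $\operatorname{Tr}U=0.0550005$, Lemma 3 gives $S_t=tU$ for $t\le18$. Each of these steps increases $F$ by at least $0.03\,\ell'(1)>10^{-6}$, so $T\ge19$. Since $D(S^\star,0)=1-\log2<0.31$, (9) gives $\delta_{600}<0.31/600$. One of the next 600 increments is therefore below $10^{-6}$, so $T\le1200$.

For $t\ge18$ we have $F(S_t)\ge\ell(0.54)>\sigma$, so $p_t>0$ by (12). Then (16) gives $\sum_{t=18}^{T-1}\mu_t\le1200\alpha'+1<39$. By (15),

$$v_3(T)\ge\frac{0.09}{1.18}-0.0039>0.072.$$

Let $\omega=\|R_{T-1}-I\|_F$. By (20), $2\omega^2/(2+\omega)<10^{-6}$, so $\omega<0.001001$. The matrix $V_T-V_{T-1}=Z_{T-1}^{-1}-Z_T^{-1}$ lies between $-\omega Z_T^{-1}$ and $\omega Z_T^{-1}$. Hence (16) gives

$$\mu_{T-1}\ge\frac1{1+p_T}\Big(\frac{0.03}{0.97+p_T}-\omega\Big)>0.00711.$$

Put $S'=S_T-p_Te_1e_1^T$ and $v_i=v_i(T)$. Apply (12) to $S'$, and apply (8) with $S=p_Te_1e_1^T$:

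$$\sigma S'_{22}\ge F(S')\ge\operatorname{Tr}(\Gamma_{T-1}S')\ge\mu_{T-1}S'_{22}-\omega(v_2+v_3).$$

Since $S'_{22}\ge5v_2$, we get $0.01514\,v_2\le0.001001\,(v_2+v_3)$, and so $v_2\le v_3/14$. With $v_1\le1/2$, (13) gives

$$C(S_T)\le\frac{\alpha'}2-\Big[c\Big(1-\frac1{0.98\sqrt{14}}\Big)^2-\frac{\beta'}{14}\Big]v_3<0.01547-0.26\cdot0.072<-0.003.$$

Finally, $N=Z_T^{-1/2}(I+GS^\star G^T)Z_T^{-1/2}$ satisfies $0\prec N\preceq2I$. By (18), $\delta_T\le\operatorname{Tr}((R_{T-1}-I)(N-I))\le\sqrt3\,\omega<0.001734$. Hence $C(\hat S_T)=F(S_T)>0.0136$. ■

## References

[1] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas—Part II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010.

[2] F. Oggier and B. Hassibi, "The secrecy capacity of the MIMO wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[3] S. Loyka and C. D. Charalambous, "An algorithm for global maximization of secrecy rates in Gaussian MIMO wiretap channels," *IEEE Trans. Commun.*, vol. 63, no. 6, 2015.

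[4] T. V. Nguyen, Q.-D. Vu, M. Juntti, and L.-N. Tran, "A low-complexity algorithm for achieving secrecy capacity in MIMO wiretap channels," in *Proc. IEEE ICC*, 2020.

[5] Q. Li, M. Hong, H.-T. Wai, Y.-F. Liu, W.-K. Ma, and Z.-Q. Luo, "Transmit solutions for MIMO wiretap channels using alternating optimization," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[6] A. Mukherjee, B. Ottersten, and L.-N. Tran, "On the secrecy capacity of MIMO wiretap channels: Convex reformulation and efficient numerical methods," arXiv:2012.05667.

[7] A. Mukherjee, V. Kumar, E. Jorswieck, B. Ottersten, and L.-N. Tran, "On the optimality of the stationary solution of secrecy rate maximization for MIMO wiretap channel," arXiv:2105.11415.

[8] L. Dong, S. Loyka, and Y. Li, "Algorithms for globally-optimal secure signaling over Gaussian MIMO wiretap channels under interference constraints," arXiv:2007.13187.

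[9] T. Liu and S. Shamai, "A note on the secrecy capacity of the multiple-antenna wiretap channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

[10] R. Bustin, R. Liu, H. V. Poor, and S. Shamai, "An MMSE approach to the secrecy capacity of the MIMO Gaussian wiretap channel," *EURASIP J. Wireless Commun. Netw.*, 2009.

[11] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, no. 3, 1993.

[12] O. Faust, H. Fawzi, and J. Saunderson, "A Bregman divergence view on the difference-of-convex algorithm," in *Proc. AISTATS*, 2023.

[13] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[14] M. Weber and S. Sra, "On a class of geodesically convex optimization problems solved via Euclidean MM methods," arXiv:2206.11426.

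[15] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control Optim.*, vol. 29, no. 2, 1991.
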